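\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\HH{\mathbb H}
\def\cH{\mathcal H}
\def\cD{\mathcal D}
\def\cZ{\mathcal Z}
\def\A{\mathcal A}
\def\one{\mathbf 1}
\DeclareMathOperator{\avg}{avg}

\title[Small entropy and the closed-loop limit of stopping games]{Polynomially Small Entropy Suffices for the Closed-Loop Mean-Field Limit of Monotone Stopping Games}
\author{Claude}
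\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $N$-player stopping games in which all states and all exits are publicly observed, and payoffs are regularized by the cumulative residual entropy at temperature $\lambda$. Players decide on a uniform grid of $K$ dates. They interact through a bounded, Lasry--Lions monotone running reward, given by a Lipschitz price of a Hilbert-valued aggregate, and there is no common noise. We prove that the aggregate of every exact closed-loop Nash equilibrium is within $O(1/(\lambda\sqrt N))$ of the mean-field one when $\lambda\ge N^{-1/20}$ and $K\le N^{1/4}$. Under strong monotonicity the error is $O(1/\sqrt N)$. For Lipschitz congestion models driven by diffusions with additive noise, $K$ may be as large as $\exp(N^{1/20})$. For Lipschitz diffusion models, letting $\lambda\to0$ and $K\to\infty$ in these ranges yields the unregularized continuous-time mean-field game of optimal stopping. Two-date examples show that convergence can fail if $\lambda\le1/N$, if monotonicity is replaced by supermodularity, or if a tolerance $e^{-1/(16\lambda)}$ is allowed in the equilibrium condition.
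\end{abstract}
\maketitle

\noindent\textbf{Keywords}: mean-field game of optimal stopping, convergence problem, closed-loop equilibrium, entropy regularization, Gittins index.

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 91A55, 60G40.

\section{Introduction}

Mean-field games of optimal stopping (OS-MFGs) describe large populations in which each agent chooses when to leave: firms abandon a market, producers close plants, depositors withdraw. They have been studied by probabilistic methods \cite{CDL,Nutz}, through obstacle problems \cite{Bertucci}, and through occupation measures \cite{BDT}. Dianetti, Dumitrescu, Ferrari and Xu \cite{DDFX}, building on \cite{DFX}, add to the payoff a multiple $\lambda$ of an entropy of the stopping probability, in order to model agents who explore while they learn. They prove existence of equilibria, stability as $\lambda\downarrow0$, and convergence of fictitious play. Learning algorithms and rates follow in \cite{DDFX2}.

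These results concern a continuum of agents. To use them for a finite population one must know that the equilibria of the $N$-player game are close to the mean-field equilibrium. Since the entropy is only a device, one must know this when $\lambda$ is small. There is a specific obstacle in stopping games. Exits are visible, so a player who stays when she was expected to leave is identified at once, and all the others may react. Her influence need not be small, and threats may sustain outcomes that the mean-field game does not predict.

The entropy works against such threats, because it makes every player stay to the end with probability at least $e^{-C/\lambda}$. If $\lambda\gg1/\log N$, many players overstay, and the population cannot react to each of them. Below that temperature this protection disappears. For $\lambda=N^{-\alpha}$, a threat of fixed size deters all $N$ players except on an event of probability $Ne^{-cN^\alpha}$. One might therefore expect $1/\log N$ to be the lowest temperature at which the mean-field model is reliable. We show that for exact equilibria of monotone games it remains reliable at polynomially small temperatures.

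\vspace{0.15cm}
\textbf{Our contributions.} We consider $K$ equally spaced decision dates and strategies that depend arbitrarily on the history of all states and exits. The interaction is through a bounded running reward of price type, which is Lipschitz and Lasry--Lions monotone with constant $\gamma\ge0$ (Assumption~\ref{A}). Set $\Lambda=1/\lambda+\log(KN)$. Theorem~\ref{main} shows that the aggregate of \emph{every} Nash equilibrium is at mean-square distance at most
\[
\frac{C}{(\lambda+\gamma)\sqrt N}
\]
from that of the regularized mean-field game, in either of two cases:
\begin{enumerate}
\item[(a)] the states are arbitrary independent Markov chains, and $N\ge CK^2\Lambda^3\lambda^{-6}$;
\item[(b)] the states are diffusions with additive, possibly degenerate, noise, the data are Lipschitz, the reward decreases with the population, and $N\ge C\Lambda^5\lambda^{-14}$.
\end{enumerate}
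In case (b) the frequency of play enters only through $\log K$, so players may react exponentially fast. The estimate holds conditionally on the history at every date. For Lipschitz diffusion models, Theorem~\ref{limit} then gives convergence to the unregularized continuous-time OS-MFG, with a rate when $\gamma>0$.

Proposition~\ref{sharp} shows that three hypotheses are needed. The conclusion can fail for $\lambda\le1/N$, so the critical temperature is polynomial in $N$. For $\lambda\le1/(16\log N)$ it can fail in supermodular games, the second class studied in \cite{DDFX}. It can also fail for $\varepsilon$-Nash equilibria with $\varepsilon=e^{-1/(16\lambda)}$, even under strong monotonicity. Hence no argument that tolerates a polynomially small error in the equilibrium condition can prove Theorem~\ref{main}.

The proof uses the fact that an exact equilibrium is optimal even after exponentially unlikely histories. We argue by backward induction. A mean-square estimate at all later dates implies exponential concentration, by a John--Nirenberg argument. The concentration is strong enough to survive conditioning on the rare event that a given player overstays, so no sizeable punishment is available. Consequently no player's survival probability falls much below its mean-field value. The mean-field strategy is then a deviation with essentially bounded likelihood ratio, and monotonicity returns the mean-square estimate \emph{with the same constant}. Errors therefore do not accumulate over the dates. No master equation is used.

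We do not treat common noise, stopping rewards that depend on the population, or $N$-player games played in continuous time. We also do not determine the critical exponent: for a fixed number of dates, convergence holds for $\lambda\ge CN^{-1/9}$ and can fail for $\lambda\le N^{-1}$.

\vspace{0.15cm}
\textbf{Related literature.} For games of timing, Carmona, Delarue and Lacker \cite{CDL} characterize the limits of approximate open-loop equilibria, in which nobody reacts to a deviation. Nutz, San Martin and Tan \cite{NST} analyze the limits of $N$-player equilibria in the tractable model of \cite{Nutz}. Approximate equilibria are built from mean-field ones in \cite{CDL,CDD,PT}. For controlled drifts, closed-loop convergence is proved in \cite{CDLL} by the master equation and in \cite{Lacker} by compactness. There, a nondegenerate noise hides individual actions. When deviations can be detected, convergence may fail \cite{DGG,FL}.

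That noise makes individuals negligible is a classical idea in game theory \cite{AS,FLP,Green,PRU}; see \cite{SW1} for commitment types and \cite{SW2} for bounds in terms of $\chi^2$-divergence. The last step of our proof is an averaging argument of this kind. In those works, the noise that masks a deviation is a hypothesis on the model. Here the model guarantees only an exponentially small amount of it, and the required bound on likelihood ratios has to be derived from the equilibrium property.

Several tools are borrowed. The comparison of two equilibria is that of Lasry and Lions \cite{LL}. The formula for the best response is a discrete case of the representations of Gittins \cite{Gittins} and of Bank and El Karoui \cite{BEK}, used for mean-field problems in \cite{HTZ}. The interpretation of the entropy as a private running bonus comes from \cite[Appendix A]{DDFX}, and Lipschitz stability of regularized best responses appears in \cite{DDFX2}. For the John--Nirenberg argument see \cite{Garsia}.

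\vspace{0.15cm}
\textbf{Organization of the paper.} Section~\ref{sec:model} introduces the games. Section~\ref{sec:analysis} proves the convergence theorems, and Section~\ref{sec:ex} gives the counterexamples. Appendix~\ref{app} shows that exact equilibria exist.

\subsection{General notation}
The horizon is $1$ and the dates are $t_k=k/K$, $0\le k<K$. Throughout, $N\ge2$ and $\lambda\in(0,1]$. We fix a Polish space $E$ and a separable Hilbert space $\HH$. For sequences $z,z'$ in $\HH$ indexed by $k\le l<K$, put
\[
\langle z,z'\rangle_k:=\avg_l\langle z_l,z'_l\rangle,\qquad \|z\|_k^2:=\langle z,z\rangle_k,\qquad\text{where }\ \avg_l:=\frac1{K-k}\sum_{l=k}^{K-1}.
\]
Such a sequence with values in the unit ball is called a \emph{flow from date $k$}. For $a\ge0$ and $b>0$, let $D(a,b):=a\log(a/b)-a+b$. This function is homogeneous of degree one, and Taylor's formula gives
\begin{equation}\label{D}
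D(a,b)\ge\frac{(a-b)^2}{2\max(a,b)}.
\end{equation}
We use the following inequality \cite[Theorem 3.5]{Pinelis}. If $Y_1,\dots,Y_n$ are independent centered vectors of a separable Hilbert space and $|Y_j|\le c_j$, then
\begin{equation}\label{pin}
\P\Big(\max_{m\le n}|Y_1+\dots+Y_m|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_jc_j^2}\Big).
\end{equation}
From now on $C$ denotes a constant that depends only on the number $L$ below and may change between occurrences.

\section{The $N$-player game and entropy regularization}\label{sec:model}

We state the assumptions, define the $N$-player game, and introduce the mean-field games with which it will be compared.

\subsection{Preliminaries and assumptions}
The state of a player is a Markov chain $(X_k)$ on $E$, possibly inhomogeneous in time. We write $\E_{k,x}$ for expectation when $X_k=x$. A player who is active in period $k$ earns at rate
\[
f_k(x,m)=F_k\Big(x,\int\varphi\,dm\Big),\qquad F_k(x,z):=f^0_k(x)+\langle\varphi(x),P_k(z)\rangle,
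\]
where $m$ is the subprobability distribution of the active players. We call $\int\varphi\,dm$ the \emph{aggregate}. Let $\cZ\subset\HH$ be the set of aggregates of all subprobability measures on $E$.

\begin{assumption}[Monotonicity]\label{A}
The maps $f^0_k:E\to\R$ and $\varphi:E\to\HH$ are measurable, and $|\varphi|\le1$. There are $L\ge1$ and $\gamma\in[0,1]$ such that, for each $k$:
\begin{enumerate}
\item $P_k$ is $L$-Lipschitz from the unit ball of $\HH$ to $\HH$, and $\sup|f^0_k|+\sup|P_k|\le L$;
\item $\langle P_k(z)-P_k(z'),z-z'\rangle\le-\gamma|z-z'|^2$ for all $z,z'\in\cZ$.
\end{enumerate}
\end{assumption}

For $\gamma=0$, condition (2) is the Lasry--Lions condition $\int(f_k(x,m)-f_k(x,m'))(m-m')(dx)\le0$. Assumption~\ref{A} is in force throughout Section~\ref{sec:analysis}. The next two assumptions are used only where stated.

\begin{assumption}[Diffusion model]\label{B}
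We have $E=\R^d$, and $X_k$ is the value at $t_k$ of a solution of $dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t$. The coefficients are measurable, bounded by $L$ in Euclidean norm, and $L$-Lipschitz in $x$. Moreover $f^0_k=f^0(t_k,\cdot)$ and $P_k=P(t_k,\cdot)$, where $f^0$, $P$ and $\varphi$ are $L$-Lipschitz in all their variables and satisfy Assumption~\ref{A} at every $t\in[0,1]$.
\end{assumption}

\begin{assumption}[Additive noise and congestion]\label{Cg}
The coefficient $\sigma$ does not depend on $x$, and $f_k(x,m)\ge f_k(x,m')$ whenever $m\le m'$ as measures.
\end{assumption}

\begin{remark}
The case $\HH=\R$, with $P$ nonincreasing, is the running reward of \cite[Remark 3.8]{DDFX}. It is of congestion type if $\varphi\ge0$. Another example is $f=f^0-\int\kappa(x,y)m(dy)$, where $\kappa$ is a Gaussian kernel. Here $\HH$ is the reproducing kernel space, $P=-\mathrm{Id}$ and $\gamma=1$, and congestion holds. In general $P$ need not be a gradient. Since $\gamma=0$ is allowed, one may also append to $\varphi$ coordinates on which the reward does not depend, and so control any bounded statistic of the population (any bounded Lipschitz one under Assumption~\ref{B}). We take the stopping reward to be zero; in continuous time, a smooth stopping reward $g(t,x)$ is absorbed into $f^0$ by It\^o's formula.
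\end{remark}

\subsection{The game with observed exits}
The initial vector $(X^1_0,\dots,X^N_0)$ has an arbitrary law. From there the states move independently, with the transitions of $X$, whatever the players do. Let $a^i_k=1$ if player $i$ is active in period $k$ and $a^i_k=0$ otherwise, with $a^i_{-1}=1$. Let $V_0,V_1,\dots$ be independent uniform variables, which the players may use as a public correlation device. The public history $\cH_k$ is generated by all states and all $V_l$ up to date $k$, and by all $a^i_l$ with $l<k$. Thus $\cH_K$ describes the whole play.

A \emph{strategy} of player $i$ is a sequence of $\cH_k$-measurable variables $p^i_k\in[0,1]$. Given $\cH_k$, the active players stay independently, with probabilities $p^i_k$. Exit is irreversible. Put
\[
S^i_k:=p^i_0\cdots p^i_k,\qquad m^N_k:=\frac1N\sum_ja^j_k\delta_{X^j_k},\qquad z^N_k:=\int\varphi\,dm^N_k,\qquad r^i_k:=F_k(X^i_k,z^N_k),
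\]
with $S^i_{-1}=1$. Let $\P$ be the law of the play. The payoff of player $i$ is
\[
J^i:=\E\Big[\frac1K\sum_{k<K}a^i_k\big(r^i_k-\lambda\log S^i_k\big)\Big].
\]
Terms with a factor $a^i_k$ are always understood to vanish when $a^i_k=0$.

\begin{definition}
A strategy profile is an \emph{$\varepsilon$-Nash equilibrium} if no player can increase her payoff by more than $\varepsilon$ by changing her strategy. It is a \emph{Nash equilibrium} if this holds with $\varepsilon=0$.
\end{definition}

We assume no symmetry, Markov property or subgame perfection. Nash equilibria exist by Proposition~\ref{exist}.

Let $\P^i$ be the law of the play when $i$ never leaves and the others keep their strategies. It includes all their reactions to her presence, and it does not depend on her strategy. Comparing transition probabilities, for $k\le l$ and any bounded function $\Phi$ of the history at date $l$ and of $(a^j_l)_j$, we have
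\begin{equation}\label{ghost}
\E[a^i_l\Phi\mid\cH_k]=\E^i\Big[\frac{S^i_l}{S^i_{k-1}}\Phi\Bigm|\cH_k\Big]\qquad\text{on }\{a^i_{k-1}=1\}.
\end{equation}
In particular
\begin{equation}\label{payoff}
J^i=\E^i\Big[\frac1K\sum_{k<K}\big(S^i_kr^i_k-\lambda S^i_k\log S^i_k\big)\Big],
\end{equation}
and player $i$ may choose any adapted nonincreasing $[0,1]$-valued process $S^i$. With $\xi^i=1-S^i$, this is the regularized functional of \cite{DDFX} for the cumulative residual entropy $-(1-\xi)\log(1-\xi)$. Note also that $\P(A\cap\{a^i_{k-1}=1\})=\E^i[S^i_{k-1}\one_A]$ for $A\in\cH_k$. So a property of the history that holds $\P^i$-a.s.\ holds $\P$-a.s.\ while $i$ is active.

\subsection{The mean-field game started from a population}
We need mean-field games that start at any date, with agents who have already used part of their survival probability. A \emph{population} is a subprobability measure $\nu(dx,ds)$ on $E\times(0,1]$. Given a flow $z$ from date $k$, define the \emph{index}
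\[
G^z_l(x):=\sup_{l<\tau\le K}\frac{\E_{l,x}\sum_{j=l}^{\tau-1}F_j(X_j,z_j)}{\E_{l,x}[\tau-l]},\qquad k\le l<K,
\]
where $\tau$ is a stopping time. Then $-L\le F_l(\cdot,z_l)\le G^z_l\le L$. For an agent starting from $(x,s)$, set
\begin{equation}\label{BR}
S^z_l:=\min\Big\{s,\ \min_{k\le j\le l}\exp\big(G^z_j(X_j)/\lambda-1\big)\Big\},\qquad
\Psi_\nu(z)_l:=\int\E_{k,x}\Big[\frac{S^z_l}{s}\varphi(X_l)\Big]\nu(dx,ds).
\end{equation}
Lemma~\ref{br} shows that $S^z$ is her best response to $z$. Thus $\Psi_\nu(z)$ is the flow produced by the best responses.

\begin{definition}
A \emph{mean-field equilibrium} from $(k,\nu)$ is a fixed point $z^\nu$ of $\Psi_\nu$.
\end{definition}

For $k=0$ and $\nu=m_0\otimes\delta_1$, this is the regularized game of \cite{DDFX} on the grid. The $N$-player game determines at each date the $\cH_k$-measurable population
\[
\nu_k:=\frac1N\sum_ia^i_{k-1}\delta_{(X^i_k,S^i_{k-1})}.
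\]
The initial population $\nu_0$ depends only on the initial states.

\section{Analysis of the $N$-player equilibria}\label{sec:analysis}

We first collect four lemmas. We then compare the $N$-player game with the regularized mean-field game, and finally remove the regularization.

\subsection{Preliminary results}

\begin{lemma}\label{br}
Let $z$ be a flow from date $k$. Let $X$ start from $x$ at date $k$ and be Markov with respect to a given filtration. Put $r_l=F_l(X_l,z_l)$.
\begin{enumerate}
\item For $c\in\R$, the first date $l\ge k$ with $G^z_l(X_l)+c<0$, or $K$ if there is none, maximizes $\E\sum_{l=k}^{\tau-1}(r_l+c)$ over stopping times $k\le\tau\le K$.
\item Let $I(S):=\E\avg_l(S_lr_l-\lambda S_l\log S_l)$. For every adapted nonincreasing $S$ with values in $[0,s]$,
\[
I(S^z)-I(S)\ge\lambda\,\E\avg_lD(S_l,S^z_l).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The continuation value $\sup_{\tau>l}\E_{l,x}\sum_{j=l}^{\tau-1}(r_j+c)$ is given by backward induction. It is therefore measurable in $x$ and does not depend on the filtration. Since $1\le\tau-l\le K$, it has the same sign as $G^z_l(x)+c$. This proves (1). It also shows that the index is measurable and does not depend on the filtration.

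For (2), write
\[
I(S)=\int_0^s\E\avg_l\one_{\{u\le S_l\}}\big(r_l-\lambda(1+\log u)\big)\,du.
\]
By (1), $S^z$ maximizes the integrand for each $u$, so it maximizes $I$. It is bounded away from zero. Differentiating along the segment from $S^z$ to $S$ gives
\[
\E\avg_l\big(r_l-\lambda(1+\log S^z_l)\big)(S_l-S^z_l)\le0.
\]
The left-hand side equals $I(S)-I(S^z)+\lambda\E\avg_lD(S_l,S^z_l)$.
\end{proof}

\begin{lemma}\label{stab}
There is a unique mean-field equilibrium $z^\nu$ from each $(k,\nu)$. For every $\cZ$-valued flow $z$,
\begin{equation}\label{res}
\|z-z^\nu\|_k\le\frac{3L}{\lambda+\gamma}\|\Psi_\nu(z)-z\|_k.
\end{equation}
Let $\hat\nu=\frac1N\sum_ia^i\delta_{(x^i,s^i)}$, where the triples $(a^i,x^i,s^i)$ are independent and $a^i\in\{0,1\}$, and let $\bar\nu=\E\hat\nu$. Then, for $\eta>0$,
\begin{equation}\label{samp}
\E\|z^{\hat\nu}-z^{\bar\nu}\|_k^2\le\frac{9L^2}{(\lambda+\gamma)^2N},\qquad
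\P\Big(\|z^{\hat\nu}-z^{\bar\nu}\|_k>\frac{3L\eta}\lambda\Big)\le2e^{-N\eta^2/8}.
\end{equation}
\end{lemma}

\begin{proof}
Since $|G^z-G^{z'}|\le L\max_l|z_l-z'_l|$, the map $\Psi_\nu$ is continuous. Its range lies in the set of flows $(\int\E_{k,x}[R_l\varphi(X_l)]\,d\nu)_l$ with $0\le R_l\le1$. This set is convex and compact, being the image of a weakly compact convex subset of an $L^2$ space under a Hilbert--Schmidt operator. Schauder's theorem gives a fixed point $z^\nu$, and it is $\cZ$-valued.

Apply Lemma~\ref{br}(2) to $z$ with $S=S^{z^\nu}$, and to $z^\nu$ with $S=S^z$. Add the two inequalities, divide by $s$, integrate against $\nu$, and use \eqref{D} and $|\varphi|\le1$. With $P(z):=(P_l(z_l))_l$ and $y:=\Psi_\nu(z)-z$, we obtain
\[
\lambda\|z-z^\nu+y\|_k^2\le\langle P(z)-P(z^\nu),z-z^\nu+y\rangle_k\le-\gamma\|z-z^\nu\|_k^2+L\|z-z^\nu\|_k\|y\|_k.
\]
Hence $(\lambda+\gamma)\|z-z^\nu\|_k\le(L+2\lambda)\|y\|_k$. This gives \eqref{res} and uniqueness. It also shows that $z^{\hat\nu}$ is measurable in the atoms of $\hat\nu$. Indeed, fix a dense sequence of $\cZ$-valued flows and take its first member with $\|\Psi_{\hat\nu}(z)-z\|_k<1/n$; these choices converge to $z^{\hat\nu}$.

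Finally, $\Psi_{\hat\nu}(z^{\bar\nu})$ is an average of $N$ independent vectors of norm at most one, and its mean is $z^{\bar\nu}$. So \eqref{samp} follows from \eqref{res} and \eqref{pin}.
\end{proof}

The next lemma uses exactness. It constrains an equilibrium after every history in which the player is present, however unlikely that history is.

\begin{lemma}\label{foc}
Consider a Nash equilibrium, a player $i$, a date $l$, and a stopping time $l<\tau\le K$ of $(\cH_j)$. Then, $\P^i$-a.s.\ on $\{S^i_l<S^i_{l-1}\}$,
\begin{equation}\label{eq:foc}
\E^i\Big[\sum_{j=l}^{\tau-1}\big(r^i_j-\lambda(1+\log S^i_l)\big)\Bigm|\cH_l\Big]\le0.
\end{equation}
Moreover $S^i_l\ge s_*:=e^{-1-L/\lambda}$, $\P^i$-a.s., and for every $A\in\cH_K$,
\begin{equation}\label{dens}
\P^i(A\mid\cH_l)\le s_*^{-1}\,\P(A\mid\cH_l)\qquad\text{on }\{a^i_{l-1}=1\}.
\end{equation}
\end{lemma}

\begin{proof}
For $B\in\cH_l$, let $\Delta_j=\one_B(S^i_{l-1}-S^i_l)\one_{\{l\le j<\tau\}}$. The process $S^i+\epsilon\Delta$ is admissible for $\epsilon\in[0,1]$. The difference quotients of $-s\log s$ on $[0,1]$ are at least $-1$ and increase as the step decreases. So \eqref{payoff}, optimality and monotone convergence give
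\[
\E^i\sum_j\Delta_j\big(r^i_j-\lambda(1+\log S^i_j)\big)\le0,
\]
with the convention $0\cdot\infty=0$. Since $S^i_j\le S^i_l$ for $j\ge l$ and $B$ is arbitrary, \eqref{eq:foc} follows. Taking $\tau=l+1$ shows that $S^i_l\ge s_*$ at each date where $S^i$ decreases, and hence at every date. Then \eqref{dens} follows from \eqref{ghost}, applied between the dates $l$ and $K-1$.
\end{proof}

The last lemma serves only for very fine grids. It shows that under congestion the index cannot fall quickly.

\begin{lemma}\label{reg}
Let Assumptions~\ref{B} and~\ref{Cg} hold. Let $\varrho\in(0,1/2]$ and $\theta\in(0,\varrho^2]$ be such that
\begin{equation}\label{move}
\P_{l,x}\big(|X_j-x|>\varrho\text{ for some }j\text{ with }t_l\le t_j\le t_l+\theta\big)\le\varrho/K\qquad\text{for all }l,x.
\end{equation}
Let $z$ be a mean-field equilibrium from some $(k,\nu)$, and let $G=G^z$. There is $C_1\ge L$, depending only on $L$, such that for $k\le l\le l'<K$ with $t_{l'}-t_l\le\theta$:
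\begin{enumerate}
\item $G_l$ is $C_1$-Lipschitz, and $G_{l'}\ge G_l-C_1\varrho$;
\item $|z_{l'}-z_l|\le C_1\varrho/\lambda$;
\item if $l'=K-1$, then $G_l\le F_l(\cdot,z_l)+C_1\varrho/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r_j=F_j(\cdot,z_j)$, which is $C$-Lipschitz. Since the noise is additive, two solutions driven by the same Brownian motion and started at $x$ and $y$ stay within $e^L|x-y|$ of each other. Using the same stopping times for both shows that $G_l$ is $C$-Lipschitz.

Start $X$ from $(l,x)$ and let $Y=1\wedge\max_{l\le j\le l'}|X_j-x|$. By \eqref{move}, every stopping time $l<\tau\le K$ satisfies
\begin{equation}\label{Y}
\E[(\tau-l)Y]\le\varrho\,\E[\tau-l]+\varrho\le2\varrho\,\E[\tau-l].
\end{equation}

Let $l\le j\le l'$. Let $m'$ be the distribution at date $l'$ of the states of those agents who were active in period $j$. It dominates the distribution of the agents active in period $l'$, and $|\int\varphi\,dm'-z_j|\le C\sqrt\theta$. By congestion and Lipschitz continuity,
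\[
r_j\le f_{l'}(\cdot,m')+C\sqrt\theta\le r_{l'}+C\varrho\le G_{l'}+C\varrho.
\]
On $\{\tau>l'\}$, the conditional expectation at date $l'$ of $\sum_{j=l'}^{\tau-1}r_j(X_j)$ is at most $G_{l'}(X_{l'})$ times that of $\tau-l'$. As $G_{l'}$ is bounded and Lipschitz, these two facts give
\[
\E\sum_{j=l}^{\tau-1}r_j(X_j)\le\E\big[(\tau-l)\big(G_{l'}(x)+C\varrho+CY\big)\big].
\]
Together with \eqref{Y}, this proves (1).

By (1), $G_j(X_j)\ge G_l(X_l)-C(\varrho+Y)$ for $l\le j\le l'$. Formula \eqref{BR} then gives $S^z_{l'}\ge S^z_le^{-C(\varrho+Y)/\lambda}$. Since $\E Y\le2\varrho$, we get $\E[S^z_l-S^z_{l'}]/s\le C\varrho/\lambda$. As $\varphi$ is Lipschitz, (2) follows.

If $l'=K-1$, then (2) gives $r_j(X_j)\le r_l(x)+C\varrho/\lambda+CY$ for all $j\ge l$. So (3) follows from \eqref{Y}.
\end{proof}

\subsection{Convergence of closed-loop equilibria}
We can now prove the main result.

\begin{theorem}\label{main}
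Let Assumption~\ref{A} hold and put $\Lambda=1/\lambda+\log(KN)$. There is a constant $C_*$, depending only on $L$, with the following property. Suppose that either
\begin{enumerate}
\item[(a)] $N\ge C_*K^2\Lambda^3\lambda^{-6}$, or
\item[(b)] Assumptions~\ref{B} and~\ref{Cg} hold and $N\ge C_*\Lambda^5\lambda^{-14}$.
\end{enumerate}
Then every Nash equilibrium satisfies, for each $k<K$,
\begin{equation}\label{IH}
\E\big[\|z^N-z^{\nu_k}\|_k^2\bigm|\cH_k\big]\le\delta^2\quad\text{a.s.},\qquad\text{where }\ \delta:=\frac{50L}{(\lambda+\gamma)\sqrt N}.
\end{equation}
Moreover, let $S^{*,i}$ be the mean-field equilibrium strategy from $(0,\nu_0)$, evaluated along $X^i$. Then
\begin{equation}\label{strat}
\frac1N\sum_i\E^i\Big[\frac1K\sum_{l<K}|S^i_l-S^{*,i}_l|^2\Big]\le\frac{400L^2}{\lambda(\lambda+\gamma)N}.
\end{equation}
\end{theorem}

\begin{proof}
We begin by fixing parameters. Put $M=10L\Lambda$ and $\pi=6Ke^{-M}$. Since $s_*^{-1}\le e^{2L/\lambda}$,
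\begin{equation}\label{pi}
s_*^{-2}\sqrt\pi\le1/N.
\end{equation}
In case (a), put $\theta=1/K$. In case (b), put
\[
\varrho=\frac{\lambda^2}{32LC_1},\qquad\theta=\frac{\varrho^2}{24L^2M}.
\]
In case (b), the drift moves $X$ by at most $\varrho/2$ during a time $\theta$. Inequality \eqref{pin} extends to $\int\sigma\,dW$ by random walk approximation. Hence the probability in \eqref{move} is at most
\begin{equation}\label{tail}
2e^{-\varrho^2/(8L^2\theta)}=2e^{-3M}\le e^{-M}/(KN).
\end{equation}
For $C_*$ large we have $1/N\le\varrho$, so Lemma~\ref{reg} applies. In both cases, the hypothesis allows us to make $N\lambda^6\theta^2\Lambda^{-3}$ as large as we wish by the choice of $C_*$.

We prove \eqref{IH} by backward induction. Fix $k$ and assume \eqref{IH} at all later dates; for $k=K-1$ nothing is assumed. All expectations below are conditional on $\cH_k$, and we drop the index $k$ from norms and inner products. Sums over $i$ run over the players with $a^i_{k-1}=1$. Write
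\[
z=(z^N_l)_{l\ge k},\qquad\bar z=\E z,\qquad z^*=z^{\nu_k},\qquad G=G^{z^*},\qquad s^i=S^i_{k-1}.
\]
Let $S^{*,i}$ be the process $S^{z^*}$ along $X^i$ with $s=s^i$, and let $r^{*,i}_l=F_l(X^i_l,z^*_l)$. The induction step has five parts.

\smallskip\noindent
\emph{Step 1: exponential concentration.} We claim that
\begin{equation}\label{conc}
\P(\|z-\bar z\|>\rho_0)\le5Ke^{-M},\qquad\rho_0:=\frac{C_2\Lambda^{3/2}}{\lambda\sqrt N},
\end{equation}
where $C_2\ge2$ depends only on $L$.

Consider the martingale $Y_l=\E[z\mid\cH_l]$, $k\le l\le K$, which runs from $\bar z$ to $z$. The coordinates of $z$ before date $l$ are $\cH_l$-measurable. A sequence supported on the dates from $l$ onwards satisfies $\|\cdot\|_k\le\|\cdot\|_l$. So the induction hypothesis gives, for $k<l\le K$,
\begin{equation}\label{bmo}
\E[\|z-Y_l\|^2\mid\cH_l]\le\delta^2,\qquad\big\|Y_l-(z_k,\dots,z_{l-1},z^{\nu_l})\big\|\le\delta,
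\end{equation}
where $z^{\nu_K}$ is the empty sequence.

We first bound the jumps of $Y$. Fix $k\le l<K$ and put $\eta=\sqrt{8M/N}$. Given $\cH_l$, the triples $(a^i_l,X^i_{l+1},S^i_l)$ are independent. Let $\bar\nu=\E[\nu_{l+1}\mid\cH_l]$. By \eqref{pin} and \eqref{samp}, outside an event $B_l$ with $\P(B_l\mid\cH_l)\le4e^{-M}$,
\[
\big|z_l-\E[z_l\mid\cH_l]\big|\le\eta,\qquad\|z^{\nu_{l+1}}-z^{\bar\nu}\|_{l+1}\le3L\eta/\lambda.
\]
The second condition is void if $l=K-1$. By \eqref{bmo}, outside $B_l$ the vector $Y_{l+1}$ is within $\delta+4L\eta/\lambda$ of an $\cH_l$-measurable flow. Its conditional mean $Y_l$ is then within $\delta+4L\eta/\lambda+8e^{-M}$ of the same flow. Hence, outside $B_l$,
\[
\|Y_{l+1}-Y_l\|\le\Delta:=2\delta+8L\eta/\lambda+8e^{-M}\le\frac{C\sqrt\Lambda}{\lambda\sqrt N}.
\]

Now let $\sigma_0=k+1$, and let $\sigma_{j+1}$ be the first $l>\sigma_j$ with $\|Y_l-Y_{\sigma_j}\|>2\delta$, or $\infty$ if there is none. Doob's inequality and \eqref{bmo} give $\P(\sigma_{j+1}<\infty\mid\cH_{\sigma_j})\le1/4$ on $\{\sigma_j<\infty\}$. Thus $\P(\sigma_{\lceil M\rceil}<\infty)\le e^{-M}$. If $\sigma_{\lceil M\rceil}=\infty$ and no $B_l$ occurs, then $\|Y_K-Y_k\|\le\lceil M\rceil(2\delta+\Delta)$. This proves \eqref{conc}.

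\smallskip\noindent
\emph{Step 2: deviation to the mean-field strategy.} Player $i$ may switch to $S^{*,i}$ at date $k$ on any event of $\cH_k$. Therefore
\[
\E^i\avg_l\big(S^i_lr^i_l-\lambda S^i_l\log S^i_l\big)\ge\E^i\avg_l\big(S^{*,i}_lr^i_l-\lambda S^{*,i}_l\log S^{*,i}_l\big).
\]
Under $\P^i$, the chain $X^i$ is Markov with respect to $(\cH_l)$. So Lemma~\ref{br}(2) applies to the flow $z^*$ with $S=S^i$. Add the two inequalities, divide by $Ns^i$ and sum over $i$. We obtain
\begin{equation}\label{basic}
\lambda\cD\le\frac1N\sum_i\E^i\avg_l(r^i_l-r^{*,i}_l)\frac{S^i_l-S^{*,i}_l}{s^i},\qquad
\cD:=\frac1N\sum_i\E^i\avg_lD\Big(\frac{S^i_l}{s^i},\frac{S^{*,i}_l}{s^i}\Big).
\end{equation}
By \eqref{ghost} and $\Psi_{\nu_k}(z^*)=z^*$,
\begin{equation}\label{means}
\bar z_l-z^*_l=\frac1N\sum_i\E^i\Big[\frac{S^i_l-S^{*,i}_l}{s^i}\varphi(X^i_l)\Big].
\end{equation}
Together with \eqref{D}, this gives
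\begin{equation}\label{pinsk}
\|\bar z-z^*\|^2\le\frac1N\sum_i\E^i\avg_l\Big(\frac{S^i_l-S^{*,i}_l}{s^i}\Big)^2\le2\cD.
\end{equation}

\smallskip\noindent
\emph{Step 3: the flow concentrates around $z^*$.} In \eqref{basic}, split $r^i_l-r^{*,i}_l$ by adding and subtracting $F_l(X^i_l,\bar z_l)$. By \eqref{means}, the terms $F_l(X^i_l,\bar z_l)-r^{*,i}_l$ contribute
\[
\langle P(\bar z)-P(z^*),\bar z-z^*\rangle\le0.
\]
For the other terms, $|r^i_l-F_l(X^i_l,\bar z_l)|\le L|z_l-\bar z_l|$. By \eqref{dens}, \eqref{pi} and \eqref{conc},
\[
\E^i\|z-\bar z\|^2\le\rho_0^2+4\pi/s_*\le4\rho_0^2.
\]
The Cauchy--Schwarz inequality and \eqref{pinsk} now give $\lambda\cD\le2L\rho_0\sqrt{2\cD}$. Hence $\|\bar z-z^*\|\le\sqrt{2\cD}\le4L\rho_0/\lambda$. Put $\rho=5L\rho_0/\lambda$. For $C_*$ large,
\begin{equation}\label{rho}
\P(\|z-z^*\|>\rho)\le5Ke^{-M},\qquad\frac2N\le\rho\le\frac{\lambda\theta}{16L}.
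\end{equation}

\smallskip\noindent
\emph{Step 4: no player is forced out.} Let $A$ be the event $\{\|z-z^*\|>\rho\}$. In case (b), enlarge $A$ by the event that some state moves by more than $\varrho$ between two dates from $k$ onwards that are at most a time $\theta$ apart. By \eqref{tail} and \eqref{rho}, $\P(A)\le\pi$. By Doob's inequality, the event
\[
B:=\Big\{\max_{k\le l<K}\P(A\mid\cH_l)>\sqrt\pi\Big\}
\]
has probability at most $\sqrt\pi$. Put $R^i_l=S^{*,i}_l/S^i_l$, with $R^i_{k-1}=1$. We claim that
\begin{equation}\label{ratio}
a^i_lR^i_l\le e\quad\text{for all }i\text{ and }l,\text{ a.s.\ outside }B.
\end{equation}

Suppose that this fails for player $i$, and let $l$ be the first date with $R^i_l>e$. She is active up to that date. Since $S^{*,i}$ is nonincreasing, $S^i_l<S^i_{l-1}$. With $x=X^i_l$, formula \eqref{BR} gives
\[
-\lambda(1+\log S^i_l)>\lambda-\lambda(1+\log S^{*,i}_l)\ge\lambda-G_l(x).
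\]
So Lemma~\ref{foc} implies, for each of the two stopping times $\tau>l$ used below,
\begin{equation}\label{contra}
\E^i\Big[\sum_{j=l}^{\tau-1}\big(r^i_j+\lambda-G_l(x)\big)\Bigm|\cH_l\Big]<0.
\end{equation}
Since we are outside $B$, \eqref{dens} and \eqref{pi} give $\P^i(A\mid\cH_l)\le1/N$. Let $n=K-k$ and $v=\lceil\theta n\rceil$. Any $v$ consecutive dates span a time at most $\theta$. In case (a) we have $v=1$. We contradict \eqref{contra} in each of two situations.

\emph{Suppose first that $l+v\le K$}, which always holds in case (a). Let $\tau$ be the first date $j>l$ with $G_j(X^i_j)<G_l(x)-\lambda/2$, or $K$ if there is none. By Lemma~\ref{br}(1),
\[
\E^i\Big[\sum_{j=l}^{\tau-1}\big(r^{*,i}_j+\lambda/2-G_l(x)\big)\Bigm|\cH_l\Big]\ge0.
\]
Moreover $\tau\ge l+v$ with conditional probability at least $1/2$. This is trivial if $v=1$. In case (b) it follows from \eqref{move} and Lemma~\ref{reg}(1), because $2C_1\varrho\le\lambda/2$. Thus raising $\lambda/2$ to $\lambda$ in the last display gains at least $\lambda v/4$. By \eqref{rho}, replacing $r^{*,i}$ by $r^i$ loses at most
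\[
Ln\,\E^i[\|z-z^*\|\mid\cH_l]\le Ln(\rho+2/N)\le\lambda\theta n/8\le\lambda v/8.
\]
This contradicts \eqref{contra}.

\emph{Suppose next that $l+v>K$}, so that we are in case (b). Take $\tau=l+1$. Since $2(v-1)\le n$, the dates $l-v+1,\dots,l$ are all at least $k$. Outside $A$, one of them, say $j$, satisfies $|z_j-z^*_j|\le\rho\sqrt{n/v}\le\rho/\sqrt\theta$. The measure $m'=\frac1N\sum_{i'}a^{i'}_j\delta_{X^{i'}_l}$ dominates $m^N_l$. By Lemma~\ref{reg}(2), outside $A$,
\[
\Big|\int\varphi\,dm'-z^*_l\Big|\le L\varrho+\frac\rho{\sqrt\theta}+\frac{C_1\varrho}\lambda\le\frac\lambda{8L}.
\]
Congestion and Lemma~\ref{reg}(3) therefore give, outside $A$,
\[
r^i_l\ge f_l(x,m')\ge r^{*,i}_l-\lambda/8\ge G_l(x)-\lambda/2.
\]
So the left-hand side of \eqref{contra} is at least $\lambda/4-2L/N$, which is positive by \eqref{rho}. This contradiction proves \eqref{ratio}.

\smallskip\noindent
\emph{Step 5: closing the induction.} Define the reweighted aggregate
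\[
z^\circ_l:=\frac1N\sum_ia^i_lR^i_l\,\varphi(X^i_l).
\]
By \eqref{ghost}, the relations in \eqref{basic} can be written under $\P$ as
\begin{equation}\label{basic2}
\lambda\cD\le\E\langle P(z)-P(z^*),z-z^\circ\rangle,\qquad\cD=\frac1N\sum_i\E\avg_la^i_lD(1,R^i_l).
\end{equation}
We always have $a^i_lR^i_l\le1/s_*$. So \eqref{pi} and \eqref{ratio} give $\E(a^i_lR^i_l)^2\le e^2+1\le9$. Using \eqref{D} as well, they give
\begin{equation}\label{zzo}
\E\|z-z^\circ\|^2\le\frac1N\sum_i\E\avg_la^i_l(1-R^i_l)^2\le2e\cD+\frac1N.
\end{equation}

To compare $z^\circ$ with $z^*$, let $w^i_l=a^i_ls^i/S^i_l=\prod_{j=k}^l(a^i_j/p^i_j)$. Then
\[
z^\circ_l-z^*_l=\frac1N\sum_i(w^i_l-1)\frac{S^{*,i}_l}{s^i}\varphi(X^i_l)+\Big(\frac1N\sum_i\frac{S^{*,i}_l}{s^i}\varphi(X^i_l)-z^*_l\Big).
\]
The second term is centered, and its summands are independent and of norm at most $1/N$. Its second moment is therefore at most $1/N$. For the first term, condition on the entire paths of all the states and of $V$, which the decisions do not affect. At each date the active players decide independently and stay with positive probabilities $p^i_j$. Hence $w^i$ and, for $i\ne i'$, the product $w^iw^{i'}$ are martingales starting from one. The summands are thus orthogonal, and the second moment is at most $N^{-2}\sum_i\E(a^i_lR^i_l)^2\le9/N$. Consequently
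\begin{equation}\label{zos}
\E\|z^\circ-z^*\|^2\le16/N.
\end{equation}

Let $u=(\E\|z-z^*\|^2)^{1/2}$. From \eqref{zzo} and \eqref{zos} we get $u\le\sqrt{2e\cD}+5/\sqrt N$, so $u^2\le11\cD+50/N$. In \eqref{basic2}, write $z-z^\circ=(z-z^*)+(z^*-z^\circ)$. Monotonicity and \eqref{zos} give
\begin{equation}\label{last}
\lambda\cD+\gamma u^2\le4Lu/\sqrt N.
\end{equation}
It follows that $(\lambda+\gamma)u^2\le44Lu/\sqrt N+50\lambda/N$. The number $y=(\lambda+\gamma)\sqrt N\,u$ thus satisfies $y^2\le44Ly+100$, so $y\le50L$. This is \eqref{IH} at date $k$, and the induction is complete. Finally, \eqref{strat} follows from \eqref{pinsk} and \eqref{last} at $k=0$.
\end{proof}

\subsection{Vanishing temperature}
Under Assumption~\ref{B}, with initial law $m_0$, consider the continuous-time game at $\lambda=0$. Let $\A$ be the set of nondecreasing c\`adl\`ag processes $\xi$ with values in $[0,1]$ and $\xi_1=1$ that are adapted to the filtration of $(X_0,W)$. Put
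\[
z_t[\xi]:=\E[\varphi(X_t)(1-\xi_t)],\qquad J(\zeta,\xi):=\E\int_0^1\big(f^0(t,X_t)+\langle\varphi(X_t),P(t,z_t[\xi])\rangle\big)(1-\zeta_t)\,dt.
\]
As in \cite{DDFX}, $\xi$ is an equilibrium in randomized stopping times if $J(\xi,\xi)\ge J(\zeta,\xi)$ for all $\zeta\in\A$. Let $\mathcal S\subset L^2([0,1];\HH)$ be the set of flows $z[\xi]$ of these equilibria. We regard $z^N$ as a function of time that is constant on each $[t_k,t_{k+1})$.

\begin{theorem}\label{limit}
Let Assumptions~\ref{A} and~\ref{B} hold, and let the initial states be independent with law $m_0$. Suppose that $\lambda_N\to0$, $K_N\to\infty$ and $\lambda_N\ge N^{-1/20}$. Suppose also that either $K_N\le N^{1/4}$, or Assumption~\ref{Cg} holds and $K_N\le\exp(N^{1/20})$. Then every sequence of Nash equilibria satisfies
\[
\E\big[\operatorname{dist}_{L^2}(z^N,\mathcal S)^2\big]\longrightarrow0.
\]
If $\gamma>0$, then $\mathcal S$ consists of one flow $z^0$, and for all large $N$,
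\[
\E\int_0^1|z^N_t-z^0_t|^2dt\le C\gamma^{-2}\big(\lambda_N+K_N^{-1/2}\big).
\]
\end{theorem}

\begin{proof}
In both cases $\Lambda=O(N^{1/20})$, and the corresponding lower bound on $N$ in Theorem~\ref{main} is $O(N^{19/20})$. So that theorem applies for large $N$. Let $z^*$ and $S^*$ be the mean-field equilibrium and its strategy on the grid, started from $m_0\otimes\delta_1$. Define $\xi^N_t=1-S^*_k$ on $[t_k,t_{k+1})$. On this interval $|z_t[\xi^N]-z^*_k|\le CK_N^{-1/2}$. By \eqref{IH} and \eqref{samp},
\begin{equation}\label{near}
\E\|z^N-z[\xi^N]\|_{L^2}^2\le\frac C{(\lambda_N+\gamma)^2N}+\frac C{K_N}\longrightarrow0.
\end{equation}

For $\zeta\in\A$, compare $S^*$ with $S_k=1-\zeta_{t_k}$ in Lemma~\ref{br}(2). Freezing $\zeta$ on the grid changes it by at most $1/K_N$ in $L^1(dt)$. Freezing the reward changes the payoffs by at most $CK_N^{-1/2}$. Also $0\le-s\log s\le1$ on $[0,1]$. Hence
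\begin{equation}\label{approx}
J(\zeta,\xi^N)\le J(\xi^N,\xi^N)+\varepsilon_N\quad\text{for all }\zeta\in\A,\qquad\varepsilon_N:=C\big(\lambda_N+K_N^{-1/2}\big).
\end{equation}

The set $\A$ is weakly compact in $L^2(\Omega\times[0,1])$; see \cite[Section 3.1]{DDFX}. The map $\xi\mapsto z[\xi]$ is continuous on $\A$ from the weak topology to the norm topology. Indeed, averaging $z[\xi]$ over the cells of a grid of mesh $h$ changes it by at most $C\sqrt h$ in $L^2$, uniformly on $\A$, and the averaged map is affine with a Hilbert--Schmidt linear part. So we may pass to the limit in \eqref{approx} along any weakly convergent subsequence, and the limit is an equilibrium. Thus $\mathcal S\neq\emptyset$ and $\operatorname{dist}(z[\xi^N],\mathcal S)\to0$. With \eqref{near}, this proves the first claim.

Let $\xi^0$ be an equilibrium. Add \eqref{approx} with $\zeta=\xi^0$ to the inequality $J(\xi^N,\xi^0)\le J(\xi^0,\xi^0)$. Monotonicity gives $\gamma\|z[\xi^N]-z[\xi^0]\|_{L^2}^2\le\varepsilon_N$. For $\gamma>0$ this determines $z[\xi^0]$ uniquely, and together with \eqref{near} it gives the rate.
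\end{proof}

\section{The role of the assumptions}\label{sec:ex}

We show that Theorem~\ref{main} needs a polynomial lower bound on the temperature, monotonicity, and exactness. The mechanisms are classical: a pivotal player \cite{FL}, punishment by a second equilibrium \cite{BK}, and cooperation in approximate equilibrium \cite{Radner}. The point here is the temperature that each of them survives.

\begin{proposition}\label{sharp}
There are three games with $K=2$ and $E=\{1,2\}$, whose rewards and initial empirical distributions do not depend on $N\in4\mathbb N$, with the following property. In each of the cases below, for all large $N$, some profile of the stated kind has a flow $z^N$ whose expected distance from the set of mean-field equilibria at temperature $\lambda$ is at least an absolute constant $c>0$.
\begin{enumerate}
\item The game satisfies Assumption~\ref{A}, $\lambda\le1/N$, and the profile is a Nash equilibrium.
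\item The game satisfies Assumption~\ref{A}(1), the reward is nondecreasing in $m$, $\lambda\le1/(16\log N)$, and the profile is a Nash equilibrium.
\item The game satisfies Assumption~\ref{A} with $\gamma=1$, the reward is nonincreasing in $m$, $\lambda\le1/20$, and the profile is an $e^{-1/(16\lambda)}$-Nash equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
The states do not move, and we call them classes. We use \eqref{payoff} and the fact that $sr-\lambda s\log s$ is maximized on $[0,1]$ at $s=\min\{1,e^{r/\lambda-1}\}$.

In the first two games each class has $N/2$ players. We take $\HH=\R^2$, and the aggregate $(y,w)$ consists of the active masses of classes $1$ and $2$. We set $f_0(1,m)=-2$ and $f_0(2,m)=2$, and in both games $f_1(1,m)\ge7/4$. It is then always optimal for class $2$ to stay at date $0$, and for the survivors of class $1$ to stay at date $1$. We prescribe this behavior. The optimal probability for a player $i$ of class $1$ to stay at date $0$ is
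\begin{equation}\label{entry}
\min\Big\{1,\exp\Big(\frac{\E^i[r^i_0+r^i_1]}{2\lambda}-1\Big)\Big\}.
\end{equation}

\smallskip\noindent
(1) Let $f_1(1,m)=9/4-w$ and $f_1(2,m)=y-1/4$. The price is antisymmetric, so Assumption~\ref{A} holds with $\gamma=0$. If $n$ players of class $1$ survive, the optimal probability for class $2$ to stay at date $1$ is
\[
q(n)=\min\big\{1,\exp\big((n/N-1/4)/\lambda-1\big)\big\}.
\]
Thus $q(N/4)=1/e$, and $q(n)=1$ for $n>N/4$ because $\lambda N\le1$.

Let $N/4$ designated players of class $1$ stay surely, and let the others stay with probability $p=e^{-1-1/(8\lambda)}$. For class $1$ we have $\E^i[r^i_0+r^i_1]=1/4-\E^i[q(n)]/2$. For an undesignated player this equals $-1/4$, so \eqref{entry} equals $p$. For a designated player it is at least $1/4-1/(2e)-Np$, so \eqref{entry} equals $1$ for large $N$. The profile is therefore a Nash equilibrium. Under it, $w\to1/(2e)$ in probability at date $1$.

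In the mean-field equilibrium, $w>1/4-2\lambda$ at date $1$. Otherwise \eqref{BR} would give $y=1/2$, and then $w=1/2$. Since $1/(2e)<1/4$, the claim follows.

\smallskip\noindent
(2) Let $f_1(1,m)=7/4+w$ and $f_1(2,m)=w-1/4$. If no player of class $1$ survives date $0$, let all of class $2$ stay at date $1$. This is optimal because $1/4\ge\lambda$. Otherwise let each of them stay with a probability $q\in(0,1/8]$ that solves
\[
q=\exp\Big(\frac{1/N+(1/2-1/N)q-1/4}\lambda-1\Big).
\]
Such a $q$ exists for large $N$ by the intermediate value theorem, and it is again optimal. For class $1$ we get $\E^i[r^i_0+r^i_1]=q/2-1/4\le-3/16$. Let them stay with the probability \eqref{entry}, which is at most $e^{-3/(32\lambda)}\le N^{-3/2}$. This is a Nash equilibrium, and $(y,w)\to(0,1/2)$ in probability at date $1$. By \eqref{BR}, however, every mean-field equilibrium with $w\ge3/8$ at date $1$ has $y=1/2$.

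\smallskip\noindent
(3) Let class $1$ have $N/4$ players. Take $\HH=\R$, $\varphi=1$ and $f_k(x,m)=f^0_k(x)-m(E)$, with
\[
f^0_0(1)=-1,\qquad f^0_1(1)=19/8,\qquad f^0_0(2)=3,\qquad f^0_1(2)=-1.
\]
In the mean-field equilibrium, the active mass at date $1$ is at most $1/4+e^{-20}$. The index of class $1$ at date $0$ is thus at least $(1/8-e^{-20})/2>\lambda$, and that of class $2$ is at least $2$. So the active mass at date $0$ is $1$.

Now let class $1$ leave at date $0$. Let class $2$ stay at date $0$, and stay at date $1$ if and only if some player of class $1$ has stayed. The active mass at date $0$ is then $3/4$. A player of class $2$ can gain at most $\max_s(-s-\lambda s\log s)=\lambda e^{-1-1/\lambda}$. A player of class $1$ faces $r^i_0\le-7/4$ and $r^i_0+r^i_1\le-1/8$ under $\P^i$. For $S_0\ge S_1$ this gives $S_0r^i_0+S_1r^i_1\le-(S_0+S_1)/16$. So she can gain at most $\lambda e^{-1-1/(16\lambda)}$.
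\end{proof}

\appendix
\section{Existence of Nash equilibria}\label{app}

Public randomization is a standard way to obtain existence in dynamic games; see \cite{HRR}. We give the argument for our game.

\begin{proposition}\label{exist}
Under Assumption~\ref{A}(1), the game has a Nash equilibrium for all $N$, $K$ and $\lambda$.
\end{proposition}

\begin{proof}
A \emph{plan} $\vartheta^i$ assigns a survival probability to each date and each exit history in which $i$ is still active, and is nonincreasing along histories. Plans form a compact convex set of finite dimension. A strategy is a random plan whose entries at date $k$ depend only on $(\mathbf X_{\le k},V_{\le k})$, where $\mathbf X$ denotes all the states. By \eqref{payoff}, $J^i=\E\,u^i(\mathbf X,\vartheta)$ for a bounded function $u^i$ that is measurable in $\mathbf X$ and concave in $\vartheta^i$. It is continuous in $\vartheta$, because the probability of an exit history is a product of entries of plans and of differences of such entries.

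Choose finite $\sigma$-fields $\mathcal G^n_k$, increasing in $k$ and in $n$, with $\bigvee_n\mathcal G^n_k=\sigma(\mathbf X_{\le k})$. By Kakutani's theorem, the game restricted to $\mathcal G^n$-adapted plans has an equilibrium $\vartheta^n$. By compactness for stable convergence \cite{JM}, there are a subsequence and a random profile $\vartheta$, on an extended space, such that $\E\psi(\mathbf X,\vartheta^n)\to\E\psi(\mathbf X,\vartheta)$ for every bounded measurable $\psi$ that is continuous in its second argument.

For $g$ bounded and measurable and $\chi$ continuous, the identity
\[
\E\big[\chi(\vartheta^n_{\le k})\big(g(\mathbf X)-\E[g(\mathbf X)\mid\mathbf X_{\le k}]\big)\big]=0
\]
passes to the limit. So $\vartheta_{\le k}$ and $\mathbf X$ are conditionally independent given $\mathbf X_{\le k}$. We can therefore realize $\vartheta_k$ as a measurable function of $(\mathbf X_{\le k},\vartheta_{<k},V_k)$, which defines a strategy profile.

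Consider a deviation whose probability of staying at date $k$, for each exit history, is a function of $(\mathbf X_{\le k},\vartheta_{\le k})$ that is $\mathcal G^m_k$-measurable in the first argument and continuous in the second. Evaluated at $\vartheta^n$, it is admissible in the restricted game for $n\ge m$. The Nash inequality therefore holds for it in the limit. By density in $L^1$ and dominated convergence, the inequality holds for all deviations adapted to $(\mathbf X,\vartheta)$. Finally, the conditional expectation of an arbitrary deviating plan given $(\mathbf X,\vartheta)$ is adapted to $(\mathbf X,\vartheta)$, by the construction of $\vartheta$. By concavity it is at least as good as that plan. Hence $\vartheta$ is a Nash equilibrium.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} N. Al-Najjar and R. Smorodinsky, \emph{Large nonanonymous repeated games}, Games Econom. Behav. 37 (2001).
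\bibitem{BEK} P. Bank and N. El Karoui, \emph{A stochastic representation theorem with applications to optimization and obstacle problems}, Ann. Probab. 32 (2004).
\bibitem{BK} J.-P. Beno\^it and V. Krishna, \emph{Finitely repeated games}, Econometrica 53 (1985).
\bibitem{Bertucci} C. Bertucci, \emph{Optimal stopping in mean field games, an obstacle problem approach}, J. Math. Pures Appl. 120 (2018).
\bibitem{BDT} G. Bouveret, R. Dumitrescu and P. Tankov, \emph{Mean-field games of optimal stopping: a relaxed solution approach}, SIAM J. Control Optim. 58 (2020).
\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, \emph{The Master Equation and the Convergence Problem in Mean Field Games}, Princeton University Press, 2019.
\bibitem{CDL} R. Carmona, F. Delarue and D. Lacker, \emph{Mean field games of timing and models for bank runs}, Appl. Math. Optim. 76 (2017).
\bibitem{CDD} A. Cosso, L. D'Andolfi and R. Dumitrescu, \emph{A new probabilistic approach for mean field games of optimal stopping}, arXiv:2607.21062.
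\bibitem{DDFX} J. Dianetti, R. Dumitrescu, G. Ferrari and R. Xu, \emph{Entropy regularization in mean-field games of optimal stopping}, arXiv preprint, September 2025.
\bibitem{DDFX2} J. Dianetti, R. Dumitrescu, G. Ferrari and R. Xu, \emph{Learning mean-field games of optimal stopping via entropy regularization}, arXiv:2612.32501.
\bibitem{DFX} J. Dianetti, G. Ferrari and R. Xu, \emph{Exploratory optimal stopping: a singular control formulation}, arXiv preprint, 2024.
\bibitem{DGG} J. Doncel, N. Gast and B. Gaujal, \emph{Discrete mean field games: existence of equilibria and convergence}, J. Dyn. Games 6 (2019).
\bibitem{FL} D. Fudenberg and D. Levine, \emph{Open-loop and closed-loop equilibria in dynamic games with many players}, J. Econom. Theory 44 (1988).
\bibitem{FLP} D. Fudenberg, D. Levine and W. Pesendorfer, \emph{When are nonanonymous players negligible?}, J. Econom. Theory 79 (1998).
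\bibitem{Garsia} A. Garsia, \emph{Martingale Inequalities}, Benjamin, 1973.
\bibitem{Gittins} J. Gittins, \emph{Bandit processes and dynamic allocation indices}, J. Roy. Statist. Soc. Ser. B 41 (1979).
\bibitem{Green} E. Green, \emph{Noncooperative price taking in large dynamic markets}, J. Econom. Theory 22 (1980).
\bibitem{HRR} C. Harris, P. Reny and A. Robson, \emph{The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization}, Econometrica 63 (1995).
\bibitem{HTZ} X. He, X. Tan and J. Zou, \emph{A mean-field version of Bank--El Karoui's representation of stochastic processes}, arXiv preprint, 2023.
\bibitem{JM} J. Jacod and J. M\'emin, \emph{Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e}, S\'eminaire de Probabilit\'es XV, Springer, 1981.
\bibitem{Lacker} D. Lacker, \emph{On the convergence of closed-loop Nash equilibria to the mean field game limit}, Ann. Appl. Probab. 30 (2020).
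\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007).
\bibitem{Nutz} M. Nutz, \emph{A mean field game of optimal stopping}, SIAM J. Control Optim. 56 (2018).
\bibitem{NST} M. Nutz, J. San Martin and X. Tan, \emph{Convergence to the mean field game limit: a case study}, Ann. Appl. Probab. 30 (2020).
\bibitem{PRU} M. Pai, A. Roth and J. Ullman, \emph{An anti-folk theorem for large repeated games with imperfect monitoring}, arXiv:1402.2801.
\bibitem{Pinelis} I. Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. 22 (1994).
\bibitem{PT} D. Possama\"i and M. Talbi, \emph{Mean-field games of optimal stopping: master equation and weak equilibria}, arXiv:2307.09278.
\bibitem{Radner} R. Radner, \emph{Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives}, J. Econom. Theory 22 (1980).
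\bibitem{SW1} T. Sugaya and A. Wolitzky, \emph{Bad apples in symmetric repeated games}, Theor. Econ. 18 (2023).
\bibitem{SW2} T. Sugaya and A. Wolitzky, \emph{Repeated games with many players}, working paper, 2023.
\end{thebibliography}

\end{document}
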